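# Minimax Recovery of the Projection Angle Distribution in Unknown View Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2D unknown view tomography, the distribution of the projection angles is often learned together with the image. We ask how accurately this distribution can be recovered from $L$ projections at a fixed noise level, where no single angle can be estimated consistently. The answer depends on the edges of the image. For an image with a truncated Hartley-Bessel expansion, the minimax error decays at best logarithmically, even if the image is given. For a class of images that includes phantoms with curved jump edges, and angle densities of smoothness $\beta\ge4$, the minimax total variation error is of exact order $L^{-\beta/(2\beta+4)}$ if the image is given and $(L\log L)^{-\beta/(2\beta+8)}$ if it is not. We find the exact rates for every square integrable power-law edge profile, and show that jumps lie at a phase transition. For edges sharper than a jump, high order Helgason-Ludwig conditions change the exponent. The rates are attained by one convex program followed by a cubic statistic, without estimating any angle.

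*Index Terms:* Unknown view tomography, projection angle distribution, minimax rate, Helgason-Ludwig conditions.

## I. Introduction

In cryo-electron microscopy and in the imaging of moving objects, projections are recorded along unknown directions. These directions are rarely uniform, and assuming that they are can distort the reconstruction [1], [2]. For this reason Zehni and Zhao [1] learn the angle distribution $p$ together with the image, and evaluate the estimate by its total variation distance to the truth. Their analysis concerns uniqueness from infinitely many projections. Here we ask how small this distance can be made with $L$ projections, and how much is lost by having to learn the image too.

Earlier work falls into three groups. The first recovers the individual angles, through moments of the projections [3]–[5] or a graph Laplacian [6], [7]. At a fixed noise level the error in each angle does not vanish as $L$ grows, so a histogram of estimated angles need not converge to $p$. The second group avoids the angles and fits moments or a marginal likelihood [2], [8], [9]. For instance, [2] proves consistency of joint maximum likelihood with a parameterized distribution.

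The third group treats the latent distribution nonparametrically, in models without a tomographic projection. Gaussian deconvolution has logarithmic rates [10]. Closest to our question, Bontemps and Gadat [11] prove logarithmic upper and lower bounds for the shift density of randomly shifted curves of unknown shape. We know of no earlier nonparametric rate for $p$ in unknown view tomography.

### A. Contributions

We determine the minimax rate for densities of Sobolev smoothness $\beta$. The image enters through an index $a>1$. An edge with profile $(\text{distance})_+^{\nu}$ has $a=\nu+3/2$, so a jump has $a=3/2$.

| Image | Image given | Image unknown |
|---|---|---|
| Soft edges, $a>3/2$ | $L^{-\beta/(2\beta+2a+1)}$ | $L^{-\beta/(2\beta+4a+2)}$ |
| Jump edges, $a=3/2$ | $L^{-\beta/(2\beta+4)}$ | $(L\log L)^{-\beta/(2\beta+8)}$ |
| Sharper edges, $1<a<3/2$ | $L^{-\beta/(2\beta+2a+1)}$ | $L^{-\beta/(2\beta+6a-1)}$ |

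In contrast, for any fixed image in the truncated basis of [1], the minimax error is at least of order $(\log L/\log\log L)^{-\beta}$.

An edge moves across the detector as the angle changes, so fine oscillations of $p$ appear in low order moments of the data. If the image is unknown, a change of the image can hide these oscillations from the first two moments. The Helgason-Ludwig (HL) conditions prevent it from also hiding them from higher moments. For $a>3/2$, finitely many of these conditions carry a fixed share of the information. For $a=3/2$ every octave of conditions contributes equally, and for $a<3/2$ the high orders dominate.

We borrow several ideas. Reading an angle from low order projection moments goes back to [3], [4]. Identifying a latent variable through a multiplication operator is the idea of ESPRIT [12] and of Hu and Schennach [13]. Each link of our convex program is an instrumental variable equation [14]. Cancelling first order errors on a split sample is standard [15]; see [16] for latent variable models. The moment expansion of the divergence is from [17]. The new ingredients are the cubic statistic (8), which uses HL conditions of all orders, and the matching least favorable images (15).

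Sections II and III present the model and the estimator. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. Projection Formation Model

Let $f\in L^2(\mathbb B_2)$ be a real image on the unit disk. Let $(\mathcal P_\theta f)(t)$ be its integral over the line $\mathbf x\cdot(\cos\theta,\sin\theta)=t$. We observe
$$\zeta_\ell=\mathcal P_{\theta_\ell}f+\sigma\varepsilon_\ell,\qquad \ell=1,\dots,L.\tag{1}$$
The unobserved angles are independent with density $p$. The $\varepsilon_\ell$ are independent Gaussian white noises on $[-1,1]$, independent of the angles, and $\sigma>0$ is fixed and known. This is the continuous detector version of the model in [1].

Densities and integrals in $\theta$ refer to $d\theta/2\pi$. We write $z=e^{i\theta}$, and $\mathbb T_K$ for the trigonometric polynomials of degree at most $K$.

Let $q_n(\theta)$ be the coefficient of $\mathcal P_\theta f$ on the $n$-th orthonormal Legendre polynomial. Then (1) reads
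$$\zeta_{\ell,n}=q_n(\theta_\ell)+\sigma\varepsilon_{\ell,n},\qquad n\ge0,\tag{2}$$
with independent standard normal $\varepsilon_{\ell,n}$. The HL conditions [18] state that $q_n\in\mathbb T_n$ and $q_n(\theta+\pi)=(-1)^nq_n(\theta)$.

Rotating or reflecting $f$ and $p$ together does not change the data. We fix the orientation by writing
$$\begin{aligned}
q_1&=c_1\cos\theta,\\
q_2&=c_2+c_3\cos^2\theta+c_4\cos\theta\sin\theta,\\
q_3&=c_5\cos\theta+c_6\cos^3\theta+c_7\cos^2\theta\sin\theta+c_8\sin\theta,
\end{aligned}\tag{3}$$
with $c_1,c_4\ge0$. We assume the generic condition $c_1c_4c_8\ne0$, under which this orientation is unique. The loss is $d_{\rm TV}(\widehat p,p)=\frac12\int|\widehat p-p|$.

## III. Method

The estimator depends on $a,\beta$ and on two positive integers $M,B$, all specified in Section IV. Set
$$\Omega_j=\sum_{s=1}^j s^{2-2a}.$$
Let $J$ be the largest integer with $J^{2\beta+4a+2}\le L\Omega_J$. We estimate the Fourier coefficients $m_j=\int z^jp$ for $1\le j\le J$.

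### A. Feature representation

Put $x_0=1$, and $x_n=q_n$ for $n\ge4$. Our features are
$$y_{l,n}(\theta)=z^lx_n(\theta),\qquad |l|\le M,\quad n\in\{0,4,5,\dots\}.$$
For a complex array $w$, write $w\cdot y=\sum w_{l,n}y_{l,n}$. By the HL conditions,
$$w\text{ supported on }n\le N\quad\Longrightarrow\quad w\cdot y\in\mathbb T_{N+M}.\tag{4}$$
The method uses the data only to estimate entries of the tensor $\mathsf Y=\int y^{\otimes3}p$.

### B. Estimating the feature moments

Any polynomial in the $q_n(\theta_\ell)$ has a conditionally unbiased estimator, which we call its *lift*. It is obtained by replacing each power $q_n^r$ by $\sigma^r\mathrm{He}_r(\zeta_{\ell,n}/\sigma)$, where $\mathrm{He}_r$ is the monic Hermite polynomial. It remains to express $z^l$ as such a polynomial.

With $\kappa=c_3/c_1^2$, equation (3) gives
$$q_2^2=2c_2q_2+2\kappa q_2q_1^2-c_2^2+\Big(\frac{c_4^2}{c_1^2}-2c_2\kappa\Big)q_1^2-\Big(\frac{c_4^2}{c_1^4}+\kappa^2\Big)q_1^4.\tag{5}$$
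Thus regressing $q_2^2$ on $q_2,\,q_2q_1^2,\,1,\,q_1^2,\,q_1^4$ in $L^2(p)$ determines $c_1,\dots,c_4$. Now $\cos\theta$ and $\cos\theta\sin\theta$ are known polynomials in $q_1,q_2$. Regressing $q_3\cos\theta$ on $\cos^2\theta$, $\cos^4\theta$, $\cos^3\theta\sin\theta$ and $\cos\theta\sin\theta$ then determines $c_5,\dots,c_8$. Solving the last line of (3) for $\sin\theta$, we obtain polynomials $P_l$ in $q_1,q_2,q_3$ with
$$z^l=P_l(c;q_1,q_2,q_3).$$

Given a batch of projections, we use half of it to compute $\widehat c$ from these regressions, with moments replaced by averages of lifts. On the other half we average the lift of
$$P_{l_1+l_2+l_3}(\widehat c;q_1,q_2,q_3)\,x_{n_1}x_{n_2}x_{n_3}.$$
This defines the entries of an estimate $\widehat{\mathsf Y}$.

### C. Learning the angular harmonics

We next seek arrays $w_k$ for which $\varphi_k=w_k\cdot y$ is close to $z^k$. Let $w_0$ be the unit array at $(0,0)$, so that $\varphi_0=1$. We then enforce the recursion $z\varphi_k=\varphi_{k+1}$ by testing it against the features.

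Put
$$K_k=k+\lceil J^{1/2}\rceil,\qquad D_k=BK_{k+1}+M+1.$$
Let $y^{(k)}$ be the vector of features with $n\le BD_k$. For $i=0,1$, the matrix $G^i_k=\int z^iy^{(k)}y^{(k)\top}p$ is a slice of $\mathsf Y$. Let $\widehat G^i_k$ be the same slice of $\widehat{\mathsf Y}$. We solve
$$\min_{w_1,\dots,w_J}\ \max_{0\le k<J}\ K_k^{-a-1}\big\|\widehat G^1_kw_k-\widehat G^0_kw_{k+1}\big\|,\tag{6}$$
where $w_k$ is supported on $n\le BK_k$, subject to
$$\Big\|\sum_{k=0}^J\alpha_kw_k\Big\|^2\le(B+2)^2\sum_{k=0}^J(1+k)^{2a}|\alpha_k|^2\quad\text{for all }\alpha\in\mathbb C^{J+1}.\tag{7}$$
If there are several solutions, we take the one of least norm.

### D. Cancelling the first order error

The plain approximation $m_j\approx\int\varphi_jp$ inherits the error of $\varphi_j$. For a step size $s\le j/2$, consider instead
$$Q_{j,s}=\frac1s\Big[\varphi_s\sum_{k=0}^{j-s}\varphi_k\varphi_{j-s-k}-\sum_{k=s}^{j-s}\varphi_k\varphi_{j-k}\Big].\tag{8}$$
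If $\varphi_k=z^k$ for all $k$, then $Q_{j,s}=z^j$. Errors in $\varphi_k$ with $k>s$ cancel to first order. When $s/j$ is small, the remaining errors have low degree by (4). They therefore meet only high Fourier coefficients of $p$, which are small.

We combine the admissible step sizes with weights chosen to minimize the variance bound. Let $j_0=16BK_0$ and $S_j=\lfloor j/(8B)\rfloor$, and set
$$Q_j=\varphi_j\quad(j<j_0),\qquad Q_j=\frac1{\Omega_{S_j}}\sum_{s=1}^{S_j}s^{2-2a}Q_{j,s}\quad(j\ge j_0).\tag{9}$$
Padding each product with leading factors $\varphi_0=1$ gives $Q_j=A_j\cdot y^{\otimes3}$. Here $A_j$ is a linear combination of tensors $w_{k_1}\otimes w_{k_2}\otimes w_{k_3}$.

**Algorithm 1** (Recovery of the angle distribution)

1. Split the projections into two equal batches, and estimate $\mathsf Y$ from each.
2. Solve (6) with the first estimate, and form $A_1,\dots,A_J$.
3. With the second estimate, compute $\widehat m_j=A_j\cdot\widehat{\mathsf Y}$.
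4. Return the $L^2$ projection $\widehat p$ of $1+2\,\mathrm{Re}\sum_{j=1}^J\widehat m_jz^{-j}$ onto the set of densities.

### E. Computational complexity

Only $O(J)$ Legendre coefficients of each projection are used, so the required entries of $\widehat{\mathsf Y}$ cost $O(LJ^3)$ operations. Problem (6) has $O(J^2)$ unknowns, and (7) is a spectral norm constraint. It is therefore a semidefinite program of size polynomial in $J$.

## IV. Analysis

### A. Notations

Write $\langle k\rangle=1+|k|$. For $\varphi=\sum\alpha_kz^k$, let $\|\varphi\|_{H^a}^2=\sum\langle k\rangle^{2a}|\alpha_k|^2$. Unmarked norms are $L^2$ or $\ell^2$ norms. The operator $\Pi_{>N}$ keeps the entries of an array with $n>N$. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, including $\sigma$, but not on $L$.

Fix $a>1$, $\beta\ge\max(4,a+1)$ and $B_0\ge2$, and put $b=2\beta+5a+2$. Let $\mathcal D$ be the set of densities with $p\ge1/B_0$ and $\|p\|_{H^\beta}\le B_0$. Let $\mathcal F_a(M,B)$ be the set of images, oriented as in (3), that satisfy three conditions.

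**(C1)** $c_1,c_4,|c_8|\ge1/B$.

**(C2)** $\big\|\sum_{n\ge0}F_nq_n\big\|_{H^a}\le B\|F\|$ for all $F\in\ell^2$.

**(C3)** There is a linear map $V$ from $H^a$ to arrays such that $(V\varphi)\cdot y=\varphi$ and $\|V\varphi\|\le B\|\varphi\|_{H^a}$. Moreover,
$$\|\Pi_{>BK}V\varphi\|\le BK^{-b}\|\varphi\|_{H^a}\qquad\text{for all }K\ge1,\ \varphi\in\mathbb T_K.$$

Condition (C2) says that linear measurements of a projection have $a$ derivatives in the angle. Condition (C3) is a converse. It says that angular frequency $K$ can be read from detector frequencies $O(K)$, with noise amplification $O(K^a)$. Theorem 3 verifies both conditions for images with edges.

### B. Theoretical results

Define
$$r_L=\begin{cases}L^{-\beta/(2\beta+4a+2)},&a>3/2,\\ (L\log L)^{-\beta/(2\beta+8)},&a=3/2,\\ L^{-\beta/(2\beta+6a-1)},&1<a<3/2.\end{cases}$$
In all three cases $r_L\asymp J^{-\beta}$. The bounds below hold for all large $L$, and the infima range over all estimators.

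**Theorem 1** (Unknown image):

(a) Algorithm 1 satisfies
$$\sup_{f\in\mathcal F_a(M,B),\ p\in\mathcal D}\mathbb E\,d_{\rm TV}(\widehat p,p)\lesssim r_L.$$

(b) Let $f\in\mathcal F_a(M,B)$ have compact support in the open unit disk, and let $\mathcal N$ be any $L^2$ neighborhood of $f$. Then
$$\inf_{\widehat p}\ \sup_{g\in\mathcal N\cap\mathcal F_a(M,8B^2),\ p\in\mathcal D}\mathbb E_{g,p}\,d_{\rm TV}(\widehat p,p)\gtrsim r_L.$$

Appendices A and B contain the proof. Once $\mathcal F_a(M,B)$ contains one such $f$, the minimax rate over $\mathcal F_a(M,B')$ is therefore exactly $r_L$ for every $B'\ge8B^2$. The densities used in (b) satisfy $p(\theta+\pi)=p(\theta)$, as do those in the experiments of [1].

**Theorem 2** (Given image):

(a) For every given $f\in\mathcal F_a(M,B)$,
$$\inf_{\widehat p}\sup_{p\in\mathcal D}\mathbb E\,d_{\rm TV}(\widehat p,p)\asymp L^{-\beta/(2\beta+2a+1)}.$$

(b) Suppose instead that $\theta\mapsto\mathcal P_\theta f$ is a given trigonometric polynomial with values in a separable Hilbert space, observed in white noise. Then
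$$\inf_{\widehat p}\sup_{p\in\mathcal D}\mathbb E\,d_{\rm TV}(\widehat p,p)\gtrsim(\log L/\log\log L)^{-\beta}.$$

Appendix C contains the proof. Part (b) covers every truncated Hartley-Bessel image, with a continuous or a sampled detector. A fixed truncation thus removes the feature of the image that makes polynomial accuracy possible.

**Theorem 3** (Images with edges): Let $\nu>-1/2$ and
$$f=g_0+\sum_{i=1}^N g_i\,\varrho_i^{\,\nu}\,\mathbf 1_{E_i}.$$
Here the $E_i$ are convex bodies in the open unit disk, with real analytic boundaries of positive curvature. The $g_i$ are smooth and compactly supported in that disk. Each $\varrho_i$ is smooth, positive inside $E_i$, and vanishes on $\partial E_i$ with nonzero gradient. Assume $c_1c_4c_8\ne0$ and the following condition.

**(E)** In every direction there is a line that is tangent to exactly one $\partial E_i$, at a point where $g_i\ne0$ and where the normal to $\partial E_i$ misses the origin.

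Then $f\in\mathcal F_{\nu+3/2}(M,B)$ for some $M$ and $B$.

Appendix D contains the proof. Condition (E) says that in every view some isolated edge is moving across the detector.

For example, suppose $E_1$ is a noncircular ellipse that contains the other bodies in its interior, and $g_1\ne0$ on $\partial E_1$. Then (E) holds whenever the origin lies on neither axis of $E_1$, since the normals at two opposite points coincide only on an axis. This covers phantoms of Shepp-Logan type. The condition $c_1c_4c_8\neq0$ involves only moments of order at most three, and can be ensured by an arbitrarily small change of $g_0$.

## V. Conclusion

We found the minimax rates for recovering the projection angle distribution at a fixed noise level. Edges turn a logarithmic problem into a polynomial one. Learning the image makes the rate strictly slower, and the exponent changes form exactly at jump edges.

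The results have some limits. They require $\beta\ge\max(4,a+1)$, the estimator uses the class parameters, and we do not track the dependence on $\sigma$. The competitors in Theorem 1(b) are small oscillatory perturbations of $f$, so a parametric model for the image could allow a faster rate. We have not tested Algorithm 1 numerically, and we do not know whether the adversarial method of [1] attains $r_L$.

## VI. Appendix

Write $\gamma(\theta)=(q_n(\theta))_{n\ge0}=\sum_k\gamma_kz^k$, and identify it with $\mathcal P_\theta f$. By duality, (C2) is equivalent to
$$\Big\|\sum_k\alpha_k\gamma_k\Big\|^2\le B^2\sum_k\langle k\rangle^{-2a}|\alpha_k|^2.\tag{10}$$
Since $a>1$, we have $\sum_k\|\gamma_k\|\lesssim1$. Hence $\|\gamma(\theta)\|$ and $\|y(\theta)\|$ are uniformly bounded. Every $p\in\mathcal D$ is bounded above and below.

Inequalities (7) and (10) are operator norm bounds. They therefore extend to tensor products, with products of the weights and constants.

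### A. Proof of Theorem 1(a)

**Step 1: Accuracy of the convex program.** Let
$$\Delta=\max_{k<J}K_k^{-1}\sum_{i=0,1}\|\widehat G_k^i-G_k^i\|_{\rm F}.$$
The matrices are nested in $k$ and have $O(K_k^2)$ entries. By Lemma 1 (Appendix E), each entry has mean squared error $O(1/L)$. Grouping the $K_k$ dyadically gives $\mathbb E\Delta^2\lesssim\log J/L$.

Let $v_0=w_0$, and for $k\ge1$ let $v_k$ be the truncation of $Vz^k$ to $n\le BK_k$. By (C3) and the choice of $b$,
$$\|v_k-Vz^k\|\lesssim K_0^{a-b}\lesssim L^{-1/2}.$$
Since $J/L\to0$, the family $(v_k)$ satisfies (7) for large $L$. Its objective in (6), computed with the true matrices, is $O(L^{-1/2})$.

Every feasible family has $\|w_k\|\lesssim K_k^a$, so replacing $\widehat G$ by $G$ changes its objective by $O(\Delta)$. For the minimizer, the residual $g_k=z\varphi_k-\varphi_{k+1}$ therefore satisfies
$$\Big\|\int g_k\,y^{(k)}p\Big\|\lesssim K_k^{a+1}(\Delta+L^{-1/2}).$$

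By (4), $g_k\in\mathbb T_{D_k}$. Let $v$ be the truncation of $V\overline{g_k}$ to $n\le BD_k$. By (C3), $\|v\|\lesssim K_k^a\|g_k\|$ and $\|v\cdot y-\overline{g_k}\|_\infty\lesssim L^{-1/2}\|g_k\|$. Hence
$$\|g_k\|^2\lesssim\int|g_k|^2p\lesssim K_k^{2a+1}(\Delta+L^{-1/2})\|g_k\|+L^{-1/2}\|g_k\|^2.$$
Absorbing the last term, we obtain a random variable $\rho$ with
$$\|g_k\|\le K_k^{2a+1}\rho\quad(k<J),\qquad\mathbb E\rho^2\lesssim\log J/L.\tag{11}$$

Put $d_k=\varphi_k-z^k$ and $\bar\rho=(2J)^{2a+1}\rho$. Since $d_0=0$ and $zd_k-d_{k+1}=g_k$, telescoping gives
$$\|d_k\|\le kK_k^{2a+1}\rho\le k\bar\rho,\qquad\|z^sd_k-d_{k+s}\|\le s\bar\rho.\tag{12}$$
Because $a>1$, we have $\Omega_J\log J\lesssim J$. So (11) yields
$$\mathbb E\bar\rho^2\lesssim J^{-2\beta}\Omega_J\log J\lesssim J^{1-2\beta}.$$

The event $\mathcal E=\{J^{3/2}\bar\rho\le1\}$ thus fails with probability $O(J^{4-2\beta})=O(J^{-\beta})$. As $d_{\rm TV}\le1$, we may work on $\mathcal E$. There $\|d_k\|_\infty\lesssim J^{1/2}\|d_k\|\lesssim1$, since $d_k$ has degree $O(J)$.

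**Step 2: Bias.** Let $j\ge j_0$ and $s\le S_j$. Substituting $\varphi_k=z^k+d_k$ in (8) gives the identity
$$\begin{aligned}
s(Q_{j,s}-z^j)={}&(j-s+1)z^{j-s}d_s+2\sum_{k<s}z^{j-k}d_k\\
&+\sum_{k<s}z^sd_kd_{j-s-k}+\sum_{k=s}^{j-s}d_k\big(z^sd_{j-s-k}-d_{j-k}\big)\\
&+d_s\sum_{k=0}^{j-s}d_k\big(2z^{j-s-k}+d_{j-s-k}\big).
\end{aligned}\tag{13}$$
By (12) and Cauchy-Schwarz, the last two lines have $L^1$ norm $O(sJ^2\bar\rho^2)$ on $\mathcal E$.

For the first line we use the HL conditions. If $k\le S_j$, then $d_k$ has degree at most $BK_k+M\le3j/16+M$, and $k\le j/8$. So $z^{j-k}d_k$ contains only frequencies above $j/2$, and
$$\Big|\int z^{j-k}d_k\,p\Big|\lesssim j^{-\beta}\|d_k\|\lesssim k\,j^{2a+1-\beta}\rho.$$
The weights in (9) sum to one and $\beta\ge4$. Hence
$$\Big|\int Q_jp-m_j\Big|\lesssim J^{2a-2}\rho+J^2\bar\rho^2\qquad(j_0\le j\le J).$$

For each of the $O(K_0)$ indices $j<j_0$, the bias is $O(K_0^{2a+2}\rho)$ by (12). Altogether, on $\mathcal E$,
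$$\Big(\sum_{j=1}^J\Big|\int Q_jp-m_j\Big|^2\Big)^{1/2}\lesssim J^{-3/4}\bar\rho+J^{5/2}\bar\rho^2.$$
The right side has expectation $O(J^{-1/4-\beta}+J^{7/2-2\beta})=O(J^{-\beta})$.

**Step 3: Variance.** Let $j\ge j_0$ and $\Omega=\Omega_{S_j}$. In $A_j$, the tensor $w_s\otimes w_k\otimes w_{j-s-k}$ has coefficient $s^{1-2a}/\Omega$. The tensor $w_0\otimes w_k\otimes w_{j-k}$ has a coefficient of modulus at most $\sum_ss^{1-2a}/\Omega\lesssim1/\Omega$. The tensor form of (7) gives
$$\|A_j\|^2\lesssim\frac{j^{4a+1}}{\Omega^2}\Big(1+\sum_{s\le S_j}s^{2-4a}s^{2a}\Big)\lesssim\frac{j^{4a+1}}{\Omega}\lesssim\frac{J^{4a+1}}{\Omega_J}.$$
The last step uses $S_j\asymp j$ and the fact that $\Omega_s/s$ decreases. The final bound also holds for $j<j_0$, where $\|A_j\|^2\lesssim J^{2a}$.

The second batch is independent of the $A_j$, so Lemma 1 gives
$$\sum_{j=1}^J\mathbb E\Big|\widehat m_j-\int Q_jp\Big|^2\lesssim\frac{J^{4a+2}}{L\Omega_J}\le J^{-2\beta}.$$
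The omitted coefficients satisfy $\sum_{j>J}|m_j|^2\lesssim J^{-2\beta}$. Projection onto the densities does not increase the $L^2$ error, and that error dominates $d_{\rm TV}$. $\blacksquare$

### B. Proof of Theorem 1(b)

**Step 1: The densities.** Let $\mathcal J$ be the set of even integers in $(J,2J]$. For $\omega\in\{\pm1\}^{\mathcal J}$ and a small constant $\eta>0$, put
$$p_\omega=1+h,\qquad h=\sum_{|j|\in\mathcal J}h_jz^{-j},\qquad h_j=\eta J^{-\beta-1/2}\omega_{|j|}.\tag{14}$$
Then $\|h\|\asymp\eta J^{-\beta}$, $\sum|h_j|=o(1)$ and $p_\omega\in\mathcal D$.

For random signs, $\mathbb E\|h\|_4^4\le12\|h\|^4$. So at least half of the $\omega$ satisfy $\|h\|_4^4\le24\|h\|^4$. A Hamming ball of radius $|\mathcal J|/4$ contains at most a fraction $\exp(-|\mathcal J|/8)$ of all sign vectors. We can therefore select $\frac12\exp(|\mathcal J|/8)$ of the good $\omega$ at mutual distance at least $|\mathcal J|/4$.

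By the inequality $\|g\|_1\ge\|g\|^3/\|g\|_4^2$, the selected densities and the uniform density are pairwise at $d_{\rm TV}$ distance $\gtrsim\eta J^{-\beta}$.

**Step 2: The images.** Fix $\delta\in(0,1/4]$, to be chosen below. Let $\mu$ equal $0$ on $(-\infty,\frac12-\delta]$, equal $1$ on $[\frac12+\delta,\infty)$, and be linear in between. Then $\mu(x)+\mu(1-x)=1$. Define an operator on functions of $\theta$ by
$$Tz^k=-\sum_jh_j\,\mu(k/j)\,z^{k-j}.$$
If $\mu(k/j)\ne0$, then $|k|>J/4$ and $|k-j|\le3|k|$. So $T$ has norm at most $3^a\sum|h_j|=o(1)$ on $H^a$.

Expand $f=\sum f_{n,k}\mathcal Z_{n,k}$ in orthonormal Zernike polynomials, where $|k|\le n$ and $n-k$ is even. Cormack's formula [19] states that
$$\mathcal P_\theta\mathcal Z_{n,k}=z^k\psi_n,\qquad\psi_n(t)=\frac{2\sqrt{1-t^2}\,U_n(t)}{\sqrt{\pi(n+1)}},$$
with $U_n$ the Chebyshev polynomial of the second kind. Set
$$f_\omega=f-\sum_jh_j\sum_{(n,k):\,|k-j|\le n}\mu(k/j)f_{n,k}\,\mathcal Z_{n,k-j}.\tag{15}$$
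This is a real image, and $\|f_\omega-f\|\le\|f\|\sum|h_j|=o(1)$. Its projections are $\gamma+T\gamma+e$, where
$$e=\sum_jh_j\sum_{|k|\le n<|k-j|}\mu(k/j)f_{n,k}\,z^{k-j}\psi_n.$$

This sum has $O(J^3)$ nonzero terms. In each of them, $J/4<|k|\le n<|k-j|\le3J/2$ and $m:=(n-|k|)/2\le4\delta|k|$.

Let $f$ be supported in the disk of radius $R<1$. Up to normalization, the radial part of $\mathcal Z_{n,k}$ is $r^{|k|}P_m^{(0,|k|)}(2r^2-1)$. This Jacobi polynomial is bounded on $[-1,1]$ by $\binom{m+|k|}{m}$ [20, Thm. 7.32.1]. For $r\le R$, the radial part is thus at most
$$R^{|k|}\binom{m+|k|}{m}\le R^{|k|/2}(1-\sqrt R)^{-m}\le R^{|k|/4},$$
provided $\delta$ is small in terms of $R$. Hence $\sup_\theta\|e(\theta)\|$ is exponentially small in $J$. So is the norm of $F\mapsto F\cdot e$ from $\ell^2$ to $H^a$.

**Step 3: The images stay in the class.** The functions $q_n$ with $n\le J/4$ are unchanged, so (3) and (C1) persist. Condition (C2) holds with constant $B+o(1)$.

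Let $y^\omega$ be the features of $f_\omega$, and put $W\varphi=(V\varphi)\cdot(y^\omega-y)$. By Step 2 and (C2),
$$\|W\varphi\|_{H^a}\le o(1)\,\|\Pi_{>J/4}V\varphi\|.\tag{16}$$
So $V'=V(I+W)^{-1}$ has norm at most $2B$ and satisfies $(V'\varphi)\cdot y^\omega=\varphi$. It remains to check the tail bound for $\varphi\in\mathbb T_K$.

If $K<J/(4B)$, write $V'\varphi=V\varphi-V'W\varphi$. The bound then follows from (16) and (C3).

For larger $K$, note that $\mu$ is constant on each side of $[\frac14,\frac34]$. So for $|l|\le M$ and large $J$, the commutator $z^lT-Tz^l$ has range in $\mathbb T_{2J}$. It follows that $W\varphi-T\varphi\in\mathbb T_{2J}$. Also $T$ preserves $\mathbb T_{K'}$ for every $K'\ge2J$. Hence so do $W$ and $(I+W)^{-1}$.

If $K\ge J/(4B)$, we conclude that $(I+W)^{-1}\varphi\in\mathbb T_{8BK}$. Condition (C3) then bounds the tail of $V'\varphi$ beyond $8B^2K$. Thus $f_\omega\in\mathcal F_a(M,8B^2)$.

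**Step 4: Linearizing the divergence.** Let $\mathbb P_\omega$ and $\mathbb P_0$ be the laws of one projection under $(f_\omega,p_\omega)$ and $(f,1)$. Put $\gamma^\circ=\gamma-\gamma_0$ and $u=T\gamma$. With $\Phi$ as in Lemma 2 (Appendix F),
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\lesssim\Big\|\int\Phi(\gamma^\circ+u+e)(1+h)-\int\Phi(\gamma^\circ)\Big\|^2.$$

The first two derivatives of $\Phi$ are bounded on bounded sets, and $\sup_\theta\|u(\theta)\|=o(1)$. So the vector inside the norm equals
$$\int\big[h\,\Phi(\gamma^\circ)+D\Phi(\gamma^\circ)u\big]+O\big(\|h\|\|u\|+\|u\|^2+\sup_\theta\|e(\theta)\|\big),\tag{17}$$
where $\|u\|^2=\int\|u(\theta)\|^2$. Applying (10) to each Fourier coefficient of $u$ gives $\|u\|^2\lesssim\|h\|^2J^{1-2a}$. Since $\beta\ge a+1$, the square of the remainder in (17) is $O(\|h\|^2J^{-4a-1})$.

The degree zero component of the integral in (17) vanishes. Its component of degree $d\ge1$ is $(\sigma^{2d}d!)^{-1/2}$ times
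$$\sum_jh_j\sum_{\substack{k_1+\dots+k_d=j\\ k_i\ne0}}\Big(1-\sum_{i=1}^d\mu(k_i/j)\Big)\gamma_{k_1}\otimes\dots\otimes\gamma_{k_d}.$$
By the tensor form of (10), this tensor has squared norm at most $B^{2d}\sum_jh_j^2\,\Sigma_d(j)$, where
$$\Sigma_d(j)=\sum_{k_1+\dots+k_d=j}\Big(1-\sum_i\mu(k_i/j)\Big)^2\prod_i\langle k_i\rangle^{-2a}.$$

**Step 5: The main estimate.** We claim that
$$\Sigma_d(j)\le C^d\,|j|^{-4a-1}\,\Omega_{|j|}.\tag{18}$$
By symmetry take $j>0$. We have $\Sigma_1=\Sigma_2=0$, because $\mu(1)=1$ and $\mu(x)+\mu(1-x)=1$.

Let $d\ge3$. At the cost of a factor $d^2$, assume $|k_1|\ge|k_2|\ge|k_i|$ for all $i\ge3$. If $|k_2|\le j/(4d)$, then $k_1/j\ge3/4$ and all other ratios are at most $1/4$. The summand then vanishes, so we may assume $|k_1|,|k_2|>j/(4d)$.

Now $1-\mu(k_2/j)=\mu\big((k_1+\sum_{i\ge3}k_i)/j\big)$. Since $\mu$ is bounded and Lipschitz and $\mu(0)=0$,
$$\Big|1-\sum_i\mu(k_i/j)\Big|\lesssim\sum_{i\ge3}\min(|k_i|/j,1).$$
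For fixed $k_3,\dots,k_d$, Cauchy-Schwarz bounds the sum of $\langle k_1\rangle^{-2a}\langle k_2\rangle^{-2a}$ by $O((j/d)^{1-4a})$. The remaining sum over $k_3,\dots,k_d$ is at most
$$C^d\sum_k\min(|k|/j,1)^2\langle k\rangle^{-2a}\lesssim C^dj^{-2}\Omega_j,$$
where we used $\Omega_j\ge j^{3-2a}$ for the terms with $|k|>j$. This proves (18).

**Step 6: Conclusion.** Summing over $d$ gives
$$L\cdot\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\lesssim L\eta^2J^{-2\beta-4a-1}\Omega_J\lesssim\eta^2J.$$
We use Fano's method in the following form [21, Thm. 2.5]. Suppose $N+1\ge3$ hypotheses are pairwise at distance at least $s$, and each has divergence at most $\frac1{10}\log N$ from the first. Then the minimax risk is at least an absolute constant times $s$.

By Step 1, this applies with $\log N\asymp J$ and $s\asymp\eta J^{-\beta}$ once $\eta$ is small. $\blacksquare$

### C. Proof of Theorem 2

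(a) Here take $J\asymp L^{1/(2\beta+2a+1)}$. Since $f$ is given, so is $V$. Let $v_j$ be a finite truncation of $Vz^j$ with error at most $L^{-1/2}$. Estimate $m_j$ by $(w_0\otimes w_0\otimes v_j)\cdot\widehat{\mathsf Y}$. By Lemma 1, the squared $L^2$ risk is $O(J^{2a+1}/L+J^{-2\beta})=O(J^{-2\beta})$.

For the lower bound, use the densities (14) and leave the image unchanged. Step 4 of Appendix B applies with $\mu=0$ and no remainder. In each summand of $\Sigma_d(j)$, some $|k_i|$ is at least $|j|/d$, so $\Sigma_d(j)\le C^d|j|^{-2a}$. Thus $L\cdot\mathrm{KL}\lesssim L\eta^2J^{-2\beta-2a}\lesssim\eta^2J$, and Step 6 gives the claim.

(b) Let the trigonometric polynomial have degree at most $K$, with $K\ge1$. Compare $p=1$ with $p=1+\eta j^{-\beta}\cos j\theta$. The moment tensors of the clean projection agree in all degrees $d<j/K$. Lemma 2 gives
$$\mathrm{KL}\lesssim\sum_{d\ge j/K}C^d/d!.$$
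The divergence is therefore at most $1/L$ for $j=\lceil C'\log L/\log\log L\rceil$ with $C'$ large. Two hypotheses whose samples have divergence at most one force a risk of the order of their distance [21, Thm. 2.2]. Here that distance is of order $j^{-\beta}$. $\blacksquare$

### D. Proof of Theorem 3

Put $a=\nu+3/2$. Condition (C1) holds for large $B$.

**Step 1: Singularities of the projections.** The tangent lines to each $E_i$ form two real analytic curves $t=\tau(\theta)$, which we call branches. The derivative $\tau'(\theta)$ is the position of the tangency point along the line. It vanishes exactly when the normal at that point passes through the origin.

Away from the branches, $\mathcal P_\theta f(t)$ is smooth. Near a branch, the Morse lemma with parameters gives a coordinate $s$ along the line in which $\varrho_i=\lambda-s^2$. Here $\lambda$ is a positive smooth multiple of $\pm(\tau(\theta)-t)$. Substituting $s=\sqrt\lambda\,v$ and integrating against $(1-v^2)^\nu$ gives $\lambda_+^{\nu+1/2}$ times a smooth even function of $\sqrt\lambda$. Therefore
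$$\mathcal P_\theta f(t)=\sum_\tau\alpha_\tau(\theta,t)\,\big(\pm(\tau(\theta)-t)\big)_+^{a-1}+\text{smooth}.\tag{19}$$
Each $\alpha_\tau$ is smooth. On its branch it is a nonzero multiple of the value of $g_i$ at the tangency point.

**Step 2: Condition (C2).** Expand each $\alpha_\tau$ in powers of $\tau(\theta)-t$. The map $F\mapsto\int F(t)\mathcal P_\theta f(t)\,dt$ becomes a finite sum of terms $\alpha(\theta)(\kappa*F)(\tau(\theta))$, plus an operator with a $C^{\lceil a\rceil}$ kernel. Here $\alpha$ is smooth, and $\kappa$ is a smoothly cut off one-sided power of exponent at least $a-1$. Hence $|\widehat\kappa(\xi)|\lesssim\langle\xi\rangle^{-a}$, and $\|\kappa*F\|_{H^a(\mathbb R)}\lesssim\|F\|$.

It remains to show that $G\mapsto G\circ\tau$ is bounded from $H^r(\mathbb R)$ to $H^r$ for every $r\ge1$. By interpolation we may take $r$ to be an integer. In the chain rule, derivatives of $G$ of order below $r$ are bounded by Sobolev embedding. The top term satisfies
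$$\int|G^{(r)}\circ\tau|^2|\tau'|^{2r}\lesssim\int|G^{(r)}(t)|^2\sum_{\tau(\theta)=t}|\tau'(\theta)|\,dt.$$
Consecutive solutions of $\tau(\theta)=t$ are separated by a zero of $\tau'$. So the inner sum is at most the total variation of $\tau'$. This proves (C2).

**Step 3: Isolating one edge.** Fix $\theta_0$. Let $\tau$ be the branch given by (E), and put $t_0=\tau(\theta_0)$. No other branch passes through $(\theta_0,t_0)$, and $\tau'(\theta_0)\ne0$. So no branch is identically $t_0$. By analyticity, there are only finitely many other pairs $(\tau_i,\theta_i)$ with $\tau_i(\theta_i)=t_0$, and all of them have $\theta_i\ne\theta_0$.

For each pair, choose a real $s_i\in\mathbb T_1$ with a simple zero at $\theta_i$ and with $s_i(\theta_0)\ne0$. By Weierstrass preparation, near $(\theta_i,t_0)$ the function $\tau_i(\theta)-t$ is a nonvanishing multiple of $W_i(s_i(\theta),t)$. Here $W_i(s,t)$ is a monic polynomial in $s$ with coefficients analytic in $t$, and $W_i(s,t_0)$ is a power of $s$.

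For an integer $m\ge a+b$, put
$$P(\theta,t)=\prod_iW_i(s_i(\theta),t)^m=\sum_l\pi_l(t)z^l.$$
The last sum is finite, and $P(\theta_0,t_0)\ne0$. For $F$ supported near $t_0$, consider
$$\mathcal AF(\theta)=\int P(\theta,t)\,\mathcal P_\theta f(t)F(t)\,dt=\sum_lz^l\int\pi_l(t)F(t)\,\mathcal P_\theta f(t)\,dt.\tag{20}$$
By (19), the kernel is $C^m$ except on the branch $\tau$ near $\theta_0$. There the substitution $t=\tau(\theta')$ turns its singular part into $(\pm(\theta-\theta'))_+^{a-1}$ times a smooth nonvanishing function. Thus $\mathcal A$ is a pseudodifferential operator of order $-a$, elliptic near $\theta_0$, plus an operator with a $C^m$ kernel.

**Step 4: A right inverse.** An elliptic pseudodifferential operator of order $-a$ has a local right inverse of order $a$, modulo smoothing operators [22, Sec. 18.1]. Cover the circle by finitely many arcs as in Step 3, and apply these inverses to a partition of unity.

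By (20), we obtain finitely many linear maps $\varphi\mapsto F_l\varphi$ such that
$$\sum_lz^l\int(F_l\varphi)(t)\,\mathcal P_\theta f(t)\,dt=\varphi+R\varphi,\qquad R:H^a\to H^m\text{ bounded}.$$
Each $F_l$ is a finite sum of operators of order $a$, followed by local diffeomorphisms and cutoffs. In particular it is bounded from $H^{a+r}$ to $H^r(\mathbb R)$ for all $r\ge0$.

Take $M$ large. Let $U\varphi$ be the array whose entries with $n\ge4$ are the Legendre coefficients of the $F_l\varphi$. The entries with $n=0$ can represent any element of $\mathbb T_M$. We use them to supply the Legendre terms with $n\le3$, and to subtract the frequencies $|k|\le M$ of $R\varphi$.

Then $(U\varphi)\cdot y=\varphi+R'\varphi$, where $R'$ has norm $O(M^{a-m})\le1/2$ on $H^a$. So
$$V=U(I+R')^{-1}=U-UR'(I+R')^{-1}\tag{21}$$
is bounded on $H^a$ and satisfies $(V\varphi)\cdot y=\varphi$.

**Step 5: The tail bound.** If $|\xi|\le N/6$, then $e^{i\xi t}$ is within $2^{-N}$ of its Taylor polynomial of degree $N$ on $[-1,1]$. So for $G\in L^2(\mathbb R)$, the Legendre coefficients beyond $N$ have norm
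$$\lesssim\|\widehat G\,\mathbf 1_{|\xi|>N/6}\|+N^{1/2}2^{-N}\|G\|.\tag{22}$$

Let $\varphi\in\mathbb T_K$. In the second term of (21), $U$ acts on a function whose $H^m$ norm is $O(\|\varphi\|_{H^a})$. By (22), its tail beyond $K$ is $O(K^{a-m}\|\varphi\|_{H^a})$, and $a-m\le-b$.

For the first term, $F_lz^k$ is a finite sum of functions $e^{ik\tau^{-1}(t)}\alpha_k(t)$. The amplitudes have fixed compact support, and each of their derivatives is $O(\langle k\rangle^a)$. Repeated integration by parts gives
$$|\widehat{F_lz^k}(\xi)|\le C_r\langle k\rangle^a|\xi|^{-r}\qquad(|k|\le K,\ |\xi|\ge C_0K)$$
for every $r$, with $C_0$ independent of $r$. Sum over $|k|\le K$ and apply (22) with $N=BK$ and $B\ge6C_0$. The tail is $O(K^{-b}\|\varphi\|_{H^a})$. Enlarging $B$ gives (C3). $\blacksquare$

### E. Lemma 1

Let $f\in\mathcal F_a(M,B)$ and $p\in\mathcal D$, and compute $\widehat{\mathsf Y}$ from $\asymp L$ projections. Then every fixed, finitely supported tensor $A$ satisfies
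$$\mathbb E\big|A\cdot(\widehat{\mathsf Y}-\mathsf Y)\big|^2\lesssim\|A\|^2/L,$$
with a constant that does not depend on $f$, $p$ or the support of $A$.

*Proof:* By (C1) and (C2), $c$ lies in a compact set $\mathcal C$ on which $c_1c_4c_8\ne0$. The five regressors in (5) are linearly independent. Indeed, the odd part in $\theta$ of a linear relation forces the coefficients of $q_2$ and $q_2q_1^2$ to vanish, and $1,q_1^2,q_1^4$ are independent. The four regressors of the second regression are also independent.

Since $p\ge1/B_0$, both Gram matrices are uniformly invertible. Thus $c$ is a smooth function of finitely many moments of $(q_1,q_2,q_3)$, with bounded derivatives on a fixed neighborhood of the attainable moments. Project the plug-in estimate onto $\mathcal C$, using a fixed point of $\mathcal C$ when it is undefined. Then $\mathbb E\|\widehat c-c\|^2\lesssim1/L$.

There are boundedly many triples $(l_1,l_2,l_3)$, so we may assume that $A$ is supported on one of them. Let $l=l_1+l_2+l_3$. One projection contributes $Z\,(A\cdot X)$, where $Z$ is the lift of $P_l(\widehat c;\cdot)$ and $X$ is the lift of $x^{\otimes3}$. Given $\theta$ and $\widehat c$, the two factors are independent, because they use different coordinates in (2).

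The factor $Z$ has a bounded conditional second moment, and conditional mean $z^l+O(\|\widehat c-c\|)$. The tensor $X$ has conditional mean $x^{\otimes3}$. It is a sum of eight tensor products of copies of $x$ with a Hermite tensor of the noise of order $d\le3$.

Pairing a Hermite tensor of order $d$ with a fixed tensor $A'$ gives a second moment of at most $d!\|A'\|^2$. Since $\|x\|\lesssim1$, the conditional second moment of $A\cdot X$ is $O(\|A\|^2)$. Given $\widehat c$, the average therefore has variance $O(\|A\|^2/L)$ and bias $O(\|A\|\|\widehat c-c\|)$. $\blacksquare$

### F. Lemma 2

This is a form of the moment bound in [17]. Put $\Phi(v)=\bigoplus_{d\ge0}v^{\otimes d}/(\sigma^d\sqrt{d!})$. Let $\xi,\xi'$ be bounded random vectors in a real separable Hilbert space, and let $v_0$ be a fixed vector. Let $\mathbb P,\mathbb P'$ be the laws of $\xi,\xi'$ observed in white noise of level $\sigma$. Then
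$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\exp\Big(\frac{\mathbb E\|\xi-v_0\|^2}{2\sigma^2}\Big)\,\big\|\mathbb E\Phi(\xi'-v_0)-\mathbb E\Phi(\xi-v_0)\big\|^2\qquad\text{if }v_0=\mathbb E\xi.$$

*Proof:* Translate so that $v_0=0$. The likelihood ratio of a mean $v$ against pure noise is
$$\Lambda_v=\exp\big(\langle v,\zeta\rangle/\sigma^2-\|v\|^2/(2\sigma^2)\big).$$
By Jensen's inequality and $\mathbb E\xi=0$, the density of $\mathbb P$ against pure noise is at least $\exp(-\mathbb E\|\xi\|^2/(2\sigma^2))$.

Under pure noise, $\mathbb E[\Lambda_v\Lambda_{v'}]=\exp(\langle v,v'\rangle/\sigma^2)=\langle\Phi(v),\Phi(v')\rangle$. So the difference of the two densities has squared $L^2$ norm $\|\mathbb E\Phi(\xi')-\mathbb E\Phi(\xi)\|^2$. These two facts bound the $\chi^2$ divergence, which dominates $\mathrm{KL}$. $\blacksquare$
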